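# Fluctuation bounds for iterations of Halpern's type and a characterization of uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a real Banach space, let $K\subset E$ be a nonempty closed convex set of diameter at most $1$, and let $T:K\to K$ be nonexpansive. For $u,x_1\in K$, consider
$$x_{n+1}=\frac1{n+1}u+\frac n{n+1}Tx_n .$$
We prove that $E$ is uniformly smooth if and only if, for every $\varepsilon>0$, the number of $\varepsilon$-fluctuations of $\{x_n\}$ has a bound independent of $K$, $T$, $u$ and $x_1$. In $L^p$, $1<p<\infty$, our bound is exponential in a power of $1/\varepsilon$. In every uniformly smooth space, we also obtain such bounds for resolvent curves of accretive operators and for viscosity iterations with slowly decreasing steps. Finally, in spaces that are also uniformly convex, we treat the scheme of Takahashi, Wong and Yao for a generalized hybrid mapping and two inclusion problems. For this scheme, we bound the number of fluctuations separated by gaps that depend only on the numerical data.

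**MSC:** 47H06; 47H09; 47J25; 46B20

**Keywords:** Halpern iteration; accretive operator; uniformly smooth Banach space; fluctuation; metastability; generalized hybrid mapping

## 1 Introduction

Let $E$ be a real Banach space, and let $\{x_s\}$ be a family in $E$ indexed by a set of real numbers. We say that it has $N$ *$\varepsilon$-fluctuations* if there are indices
$$s_1<s_1'\le s_2<s_2'\le\cdots\le s_N<s_N'$$
with $\|x_{s_i}-x_{s_i'}\|\ge\varepsilon$ for every $i$. A sequence converges strongly precisely when it has finitely many $\varepsilon$-fluctuations for each $\varepsilon>0$.

We are concerned with the iteration of Halpern [1]. Its convergence with the steps below is due to Wittmann [2] in Hilbert spaces. The Banach space statement combines results of Reich [3] and of Shioji and Takahashi [4]; see Xu [5] for the viscosity version.

**Theorem 1** *Let $K$ be a nonempty bounded closed convex subset of a uniformly smooth Banach space, let $T:K\to K$ be nonexpansive, and let $u,x_1\in K$. Define*
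$$z(\alpha)=\alpha u+(1-\alpha)Tz(\alpha),\qquad 0<\alpha<1, \tag{1.1}$$
$$x_{n+1}=\frac1{n+1}u+\frac n{n+1}Tx_n,\qquad n\in\mathbb N. \tag{1.2}$$
*Then $z(\alpha)$, as $\alpha\to0$, and $\{x_n\}$ converge strongly to the same fixed point of $T$.*

A mapping $S:C\to E$ is *generalized hybrid* [6] if, for some $a_1,a_2\in\mathbb R$ and all $x,y\in C$,
$$a_1\|Sx-Sy\|^2+(1-a_1)\|x-Sy\|^2\le a_2\|Sx-y\|^2+(1-a_2)\|x-y\|^2. \tag{1.3}$$
Such a mapping may be discontinuous. Takahashi, Wong and Yao [7, Theorem 10] proved the following result, in which $R^B_\lambda=(I+\lambda B)^{-1}$ and $F(S)$ is the fixed point set of $S$.

**Theorem 2** *Let $C$ be a closed convex subset of a Hilbert space $H$. Let $S:C\to H$ be generalized hybrid, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $B,W$ be maximal monotone with domains in $C$. Let $g:H\to H$ be a $k$-contraction, and let $V:H\to H$ be Lipschitzian and $\overline\gamma$-strongly monotone, where $0<\gamma k<\overline\gamma$. Suppose that $\alpha_n\in(0,1)$ and, for some $a>0$,*
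$$\alpha_n\to0,\quad \sum\alpha_n=\infty,\quad a\le\beta_n\le1-a,\quad a\le\lambda_n\le2\alpha-a,\quad r_n\ge a. \tag{1.4}$$
*If $F(S)\cap(A+B)^{-1}0\cap W^{-1}0\ne\emptyset$, then*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\{\alpha_n\gamma g(x_n)+(I-\alpha_nV)SR^B_{\lambda_n}(I-\lambda_nA)R^W_{r_n}x_n\} \tag{1.5}$$
*converges strongly to a point of this set.*

These theorems have no uniform rate of convergence, and even a computable rate for a single mapping can fail to exist [8]. However, if $T$ is linear and $x_1=u$, then (1.2) produces the ergodic averages of $T$. Their fluctuations are uniformly bounded in Hilbert spaces by Jones, Ostrovskii and Rosenblatt [9], and in uniformly convex spaces by Avigad and Rute [10].

For nonlinear mappings, the quantitative theory has concentrated on *rates of metastability*, a strictly weaker form of information [10, Section 5]. Kohlenbach [11] obtained such rates in Hilbert spaces. Kohlenbach and Sipoş [12] obtained them for Theorem 1, by recursion of higher type, when $E$ is also uniformly convex. For viscosity and related schemes, see [13–15].

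**Remark** In a Hilbert space, $\|z(\alpha)-u\|^2$ is monotone in $\alpha$, and its increments dominate the squared increments of (1.1). This argument depends on the inner product. We know of no earlier fluctuation bound for (1.1) or (1.2) valid for all nonexpansive mappings in $L^p$, $p\ne2$.

In this paper, we prove that uniform fluctuation bounds for (1.1) and (1.2) exist exactly in the uniformly smooth spaces (Theorem 11). The bounds are given in Theorems 9 and 10. They are explicit except for one constant depending on $E$, which comes from a compactness argument. They yield rates of metastability that are simple iterates of the counterfunction, with no assumption of uniform convexity (Theorem 13). In spaces that are both uniformly convex and uniformly smooth, the same method gives a quantitative form of Theorem 2 (Theorem 14).

## 2 Preliminaries

From now on, $K$ is a nonempty closed convex subset of $E$ with $\operatorname{diam}K\le1$, and $f:K\to K$ satisfies
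$$\|fx-fy\|\le(1-\kappa)\|x-y\|,\qquad 0<\kappa\le1.$$
A constant anchor corresponds to $\kappa=1$. A solvable problem on an unbounded domain reduces to this setting by intersecting the domain with a large ball about a solution and rescaling.

Let $E$ be uniformly smooth. Its normalized duality mapping $J$ is single-valued, odd and uniformly continuous on bounded sets, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$
We fix a nondecreasing function $\omega$ on $(0,1]$ with $0<\omega(t)\le t$ and
$$\|x\|,\|y\|\le1,\quad \|x-y\|\le\omega(t)\quad\Longrightarrow\quad\|Jx-Jy\|\le t. \tag{2.2}$$
For $p,z\in K$, the Lipschitz bound on $f$ gives
$$\langle fp-p,J(p-z)\rangle\le-\kappa\|p-z\|^2+\langle fz-z,J(p-z)\rangle. \tag{2.3}$$

An ultrapower of $E$ has the same modulus of smoothness as $E$. Every uniformly smooth space is reflexive and has normal structure [16]. We shall combine these facts with a theorem of Lim.

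**Lemma 3** ([17]) *Let $D$ be a nonempty weakly compact convex set with normal structure. Let $\mathcal S$ be a semigroup of nonexpansive self-mappings of $D$ such that $P\mathcal S\cap P'\mathcal S\ne\emptyset$ for all $P,P'\in\mathcal S$. Then $\mathcal S$ has a common fixed point.*

Let $\Delta$ be the modulus of convexity of $E$. If $\|x\|,\|y\|\le r\le1$ and $0\le s\le1$, then (see [18, Section 1.e])
$$\|sx+(1-s)y\|\le r-2\min\{s,1-s\}\Delta(\|x-y\|). \tag{2.4}$$

An operator $B\subset E\times E$ is *accretive* if $\langle v-v',J(x-x')\rangle\ge0$ whenever $v\in Bx$ and $v'\in Bx'$. It is *$m$-accretive* if, in addition, $I+\lambda B$ is onto for all $\lambda>0$. The resolvent $R_\lambda=(I+\lambda B)^{-1}$ of an accretive operator is nonexpansive on its domain, and
$$\|R_\lambda x-R_\lambda y\|\le\tfrac12\|(x-y)+(R_\lambda x-R_\lambda y)\|. \tag{2.5}$$

We say that $B$ *leaves $K$ invariant* if each $R_\lambda$ is defined on $K$ and maps $K$ into itself. In this case, we define
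$$z_\lambda=R_\lambda fz_\lambda\in K,\qquad Z(\eta)=\{y\in K:\|v\|\le\eta\text{ for some }v\in By\}.$$
The point $z_\lambda$ exists and is unique by the contraction principle. For a nonexpansive $T:K\to K$, the operator $B=I-T$ leaves $K$ invariant, and $z_\lambda$ is the fixed point of $\alpha f+(1-\alpha)T$ with $\alpha=1/(1+\lambda)$.

**Lemma 4** *Let $E$ be uniformly smooth, and let $B$ be accretive and leave $K$ invariant. For $y\in Z(\eta)$ and $0<\lambda<\lambda'$, the following hold:*

(i) *$R_\lambda K\subset Z(1/\lambda)$ and $\|R_\lambda y-y\|\le\lambda\eta$;*

(ii) *$\langle fz_\lambda-z_\lambda,J(y-z_\lambda)\rangle\le\lambda\eta$;*

(iii) *$\kappa\|z_{\lambda'}-z_\lambda\|\le\log(\lambda'/\lambda)$.*

*Proof* Take $v\in By$ with $\|v\|\le\eta$. The relations $(x-R_\lambda x)/\lambda\in BR_\lambda x$ and $y=R_\lambda(y+\lambda v)$ give (i). Accretivity, applied to $v\in By$ and $(fz_\lambda-z_\lambda)/\lambda\in Bz_\lambda$, gives (ii). Finally,
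$$z_{\lambda'}=R_\lambda\bigl(fz_{\lambda'}+(1-\lambda/\lambda')(z_{\lambda'}-fz_{\lambda'})\bigr).$$
Hence $\kappa\|z_{\lambda'}-z_\lambda\|\le1-\lambda/\lambda'$, which implies (iii). □

The next lemma follows by induction.

**Lemma 5** *Let $\alpha_i\in[0,1]$ and $\tau_n=\sum_{i<n}\alpha_i$. Suppose that $c,d_i,\gamma_i\ge0$, $d_m\le1$, and*
$$d_{i+1}\le(1-\kappa\alpha_i)d_i+c\alpha_i+\gamma_{i+1}\qquad(m\le i<n).$$
*Then*
$$d_n\le e^{-\kappa(\tau_n-\tau_m)}+\frac c\kappa+\sum_{m<i\le n}\gamma_ie^{-\kappa(\tau_n-\tau_i)}.$$

## 3 Fluctuation theorems

Let $F_0\supset F_1\supset\cdots\supset F_N$ be nonempty subsets of $K$. They will consist of increasingly accurate approximate solutions. We say that they have the *$(b,\delta)$-replacement property* if, for every $q\in K$ and all $0\le i_0<\cdots<i_b\le N$, there are $j<b$ and $p\in F_{i_{j+1}}$ such that
$$\|p-y\|\le\|q-y\|+\delta,\qquad\forall y\in F_{i_j}. \tag{3.1}$$
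The essential requirement is that $p$ be more accurate than the points $y$ with which it is compared.

Our first lemma repeatedly replaces a center by an accurate solution $p$ and then moves it toward $fp$. This last move comes from Reich's argument [3]. Nested time scales are also used in [13] and in the reductions from swap regret to external regret in [19, 20]. All measures below are finitely supported probability measures.

**Lemma 6** *Let $E$ be uniformly smooth, let $0<t<1$, and put*
$$\theta=\omega(t),\qquad L=1+\left\lceil\frac{\log(1/t)}{\kappa\theta}\right\rceil. \tag{3.2}$$
*Let $N=b^L$, and suppose that $F_0,\dots,F_N$ have the $(b,\theta t)$-replacement property. For $i<N$, let $\mathcal M_i$ be a family of measures on $F_i$ such that*
$$\int\langle fz-z,J(y-z)\rangle\,d\mu(z)\le t,\qquad\forall\mu\in\mathcal M_i,\ y\in F_{i+1}. \tag{3.3}$$
*Then there are $i<N$ and $p\in F_{i+1}$ with*
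$$\int\|p-z\|^2\,d\mu(z)\le\frac{9t}\kappa,\qquad\forall\mu\in\mathcal M_i.$$

*Proof* Put $r_l=(1-\kappa\theta)^l+6t/\kappa$. We construct points $q_l\in K$ and integer intervals $I_l=[a_l,a_l+b^{L-l})$ such that
$$\int\|q_l-z\|^2\,d\mu\le r_l\qquad(i\in I_l,\ \mu\in\mathcal M_i).$$
For $l=0$, take $a_0=0$ and any $q_0\in K$.

Let $l<L$. Apply the replacement property to $q_l$ and the indices $i_j=a_l+jb^{L-l-1}$. With the resulting $j$ and $p$, put $I_{l+1}=[i_j,i_{j+1})$. For $i\in I_{l+1}$, we have $F_i\subset F_{i_j}$ and $p\in F_{i+1}$. Since $\operatorname{diam}K\le1$, (3.1) gives
$$\int\|p-z\|^2\,d\mu\le r_l+2\theta t\qquad(\mu\in\mathcal M_i). \tag{3.4}$$
Put $q_{l+1}=p+\theta(fp-p)$. By (2.1)–(2.3), every $z\in K$ satisfies
$$\|q_{l+1}-z\|^2\le(1-2\kappa\theta)\|p-z\|^2+2\theta\langle fz-z,J(p-z)\rangle+2\theta t.$$
Integrating and using (3.3) and (3.4), we get
$$\int\|q_{l+1}-z\|^2\,d\mu\le(1-\kappa\theta)r_l+6\theta t=r_{l+1}.$$
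This completes the construction. At the last step, (3.4) gives the conclusion, because $r_{L-1}+2\theta t\le t+6t/\kappa+2t$. □

We now establish the replacement property. Compactness is needed at only one fixed scale.

**Lemma 7** *For every uniformly smooth $E$, there is an integer $m\ge2$ with the following property. Let $C\subset E$ be convex, let $Q_1,\dots,Q_m:C\to C$ be nonexpansive, and let $q,w\in C$ and $d>0$. Suppose that*
$$\|q-w\|\le d,\qquad\|Q_iw-w\|\le\frac dm\quad(i\le m),$$
$$\|Q_iQ_jx-Q_jx\|\le\frac dm\quad(i<j\le m,\ x\in C).$$
*Then there are $1\le j<m$ and $q'\in C$ such that $\|q'-Q_{j+1}q'\|\le d/2$ and*
$$\|q'-y\|\le\|q-y\|+m\max_{i\le j}\|Q_iy-y\|,\qquad\forall y\in C. \tag{3.5}$$

*Proof* Consider finite expressions formed from $q$ by taking convex combinations and applying the mappings $Q_i$. Give $q$ depth $0$. The depth of a convex combination is the largest depth of its entries, and applying a mapping adds $1$. By induction, an expression $x$ of depth $l$ involving only $Q_1,\dots,Q_j$ satisfies
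$$\|x-y\|\le\|q-y\|+l\max_{i\le j}\|Q_iy-y\|.$$
Thus (3.5) holds for every such expression of depth at most $m$.

Suppose that there is a counterexample for every $m$. After translation and scaling, we may take $w=0$ and $d=1$. Denote the remaining data by $C_m$, $q_m$ and $Q_i^{(m)}$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. In the ultrapower $E_{\mathcal U}$, let $\widetilde C$ be the closure of the set of classes of bounded sequences $(x_m)$ with $x_m\in C_m$. For each $i$, the mappings $Q_i^{(m)}$, $m\ge i$, induce a nonexpansive self-mapping $\widetilde Q_i$ of the convex set $\widetilde C$. We have
$$\widetilde Q_i0=0,\qquad\widetilde Q_i\widetilde Q_j=\widetilde Q_j\quad(i<j).$$

Let $D$ be the closure of the set of all expressions formed from the class of $(q_m)$ and the mappings $\widetilde Q_i$. This set is convex, invariant under every $\widetilde Q_i$, and contained in the unit ball. Since $E_{\mathcal U}$ is uniformly smooth, $D$ is weakly compact and has normal structure.

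If $P,P'$ are finite compositions of the $\widetilde Q_i$, then $P\widetilde Q_j=\widetilde Q_j=P'\widetilde Q_j$ for large $j$. Lemma 3 therefore provides a common fixed point $x^*\in D$.

Choose an expression $x$ with $\|x-x^*\|<1/4$, and let $j\ge1$ bound both its depth and the indices occurring in it. Then $\|x-\widetilde Q_{j+1}x\|<1/2$. For $\mathcal U$-almost every $m>j$, the same expression in $q_m$ and $Q_i^{(m)}$ satisfies both conclusions of the lemma. This is a contradiction. □

**Lemma 8** *Let $E$ and $m$ be as in Lemma 7, and let $B$ be accretive and leave $K$ invariant. For $0<\delta\le1/2$, put*
$$s=\lceil\log_2(2/\delta)\rceil,\qquad b=2(m+1)^s,\qquad\xi=\frac{\delta^2}{4m}.$$
*If $0<\eta_{i+1}\le\xi\eta_i$ for all $i$, then the sets $F_i=Z(\eta_i)$ have the $(b,\delta)$-replacement property.*

*Proof* The hypothesis passes to subsequences, so we may take $i_j=j$. Put $P_i=R_{1/\eta_i}$. By Lemma 4(i),
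$$P_iK\subset F_i,\qquad\|P_iy-y\|\le\xi\quad(y\in F_{i+1}). \tag{3.6}$$
Since $2^s<4/\delta$ and $s\le2^{s-1}$, we also have $\xi\le2^{-s}/m$ and $sm\xi\le\delta/2$.

Fix $q\in K$. For $l=0,\dots,s$, we find integers $0\le a<a'\le b$ with $a'-a=2(m+1)^{s-l}$, and points $q_l\in K$, $w_l\in F_{a'}$, such that
$$\|q_l-w_l\|\le2^{-l},\qquad\|q_l-y\|\le\|q-y\|+lm\xi\quad(y\in F_{a+1}). \tag{3.7}$$
Start with $a=0$, $a'=b$, $q_0=q$ and $w_0=P_bq$.

Given stage $l<s$, put $h=(a'-a)/(m+1)$ and $Q_i=P_{a+ih}$ for $1\le i\le m$. By (3.6), Lemma 7 applies to $q_l,w_l$ with $d=2^{-l}$. Let it produce $j$ and $q'$. Take $a+jh$ and $a+(j+1)h$ as the new endpoints, and put $q_{l+1}=q'$ and $w_{l+1}=Q_{j+1}q'$. Then (3.5) and (3.6) give (3.7) at stage $l+1$.

At stage $s$, we have $a'=a+2$. The point $p=w_s\in F_{a+2}$ satisfies
$$\|p-y\|\le\|q-y\|+sm\xi+2^{-s}\le\|q-y\|+\delta$$
for all $y\in F_{a+1}$. □

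We can now bound the fluctuations of resolvent curves.

**Theorem 9** *Let $E$ be uniformly smooth. There is a constant $c_E$, depending only on $E$, with the following property. If $B$ is accretive and leaves $K$ invariant, and $0<\varepsilon\le1$, then $\{z_\lambda\}_{\lambda>0}$ has at most*
$$\Omega(\kappa,\varepsilon)=\exp\left(\frac{c_E}{\kappa\theta}\log^2\frac1\theta\right),\qquad\text{where }\theta=\omega\left(\frac{\kappa\varepsilon^2}{40}\right),$$
*$\varepsilon$-fluctuations.*

*Proof* Put $t=\kappa\varepsilon^2/40$. Take $L$ from (3.2), and take $b,\xi$ from Lemma 8 with $\delta=\theta t$. Put
$$N=b^L,\qquad M=1+\left\lceil\frac{\log(1/\xi)}{\kappa\varepsilon}\right\rceil.$$
Suppose that there are more than $MN$ fluctuations. By Lemma 4(iii), each of them increases $\log\lambda$ by at least $\kappa\varepsilon$. Keeping every $M$th one, starting with the first, we obtain pairs $\lambda_i<\lambda_i'$, $0\le i\le N$, with
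$$\|z_{\lambda_i}-z_{\lambda_i'}\|\ge\varepsilon,\qquad\lambda_i'\le\xi\lambda_{i+1}\quad(i<N).$$

By Lemma 8, the sets $F_i=Z(1/\lambda_i)$ have the $(b,\theta t)$-replacement property. Let $\mathcal M_i$ consist of the point masses at $z_{\lambda_i}$ and $z_{\lambda_i'}$. By Lemma 4, these are measures on $F_i$, and they satisfy (3.3) because $\xi\le t$. Lemma 6 gives, for some $i$,
$$\|z_{\lambda_i}-z_{\lambda_i'}\|\le6\sqrt{t/\kappa}<\varepsilon,$$
a contradiction.

It remains to estimate $MN$. We have $\theta\le t\le1/40$ and $\delta\ge\theta^2$. Thus $\log b$ and $\log M$ are bounded by a multiple of $\log(1/\theta)$ depending only on $m$. Since $L\le3\log(1/\theta)/(\kappa\theta)$, the result follows. □

The next theorem covers all steps $\alpha_n=c(n+1)^{-r}$ with $0<c\le1$ and $0<r\le1$.

**Theorem 10** *Let $E$ be uniformly smooth, and let $T:K\to K$ be nonexpansive. Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing, with*
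$$\frac1{\alpha_1}\le\nu,\qquad\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le\nu\quad(n\in\mathbb N).$$
*Let $x_1\in K$ and $x_{n+1}=\alpha_nfx_n+(1-\alpha_n)Tx_n$. For $0<\varepsilon\le1$, the number of $\varepsilon$-fluctuations of $\{x_n\}$ is at most*
$$\left(\frac2\varepsilon\right)^c\Omega\left(\kappa,\frac{\kappa^2\varepsilon^2}{384\nu}\right),$$
*where $c$ depends only on $\kappa$ and $\nu$.*

*Proof* Put
$$\tau_n=\sum_{i<n}\alpha_i,\qquad\Lambda=\frac1\kappa\log\frac8\varepsilon,\qquad h=\frac{\kappa\varepsilon}{16\nu},\qquad\varepsilon'=\frac{\kappa h\varepsilon}{24},$$
and write $\Omega'=\Omega(\kappa,\varepsilon')$. From $\alpha_i/\alpha_{i+1}\le1+\nu\alpha_i$, we get
$$\alpha_m\le e^{\nu(\tau_n-\tau_m)}\alpha_n\qquad(m\le n). \tag{3.8}$$

We first compare the iteration with the curve. Divide $\mathbb N$ into cells on which $\lfloor\tau_n/h\rfloor$ is constant. Let $\bar\alpha_n$ be the step at the first index of the cell containing $n$, and let $w_n$ be the fixed point of $\bar\alpha_nf+(1-\bar\alpha_n)T$. By (3.8), $0\le\bar\alpha_n-\alpha_n\le2\nu h\alpha_n$. Therefore
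$$\|x_{n+1}-w_{n+1}\|\le(1-\kappa\alpha_n)\|x_n-w_n\|+2\nu h\alpha_n+\|w_{n+1}-w_n\|.$$

Call $m$ *exceptional* if $m=1$ or $\|w_m-w_{m-1}\|\ge\varepsilon'$. The sequence $\{w_n\}$ samples $\{z_\lambda\}$ monotonically, so there are at most $1+\Omega'$ exceptional indices. Attach to each of them the window $\{n\ge m:\tau_n-\tau_m<\Lambda\}$.

If $n$ lies in no window, apply Lemma 5 from the last exceptional index before $n$. Since $w_i$ changes only at the beginning of a cell,
$$\|x_n-w_n\|\le\frac\varepsilon8+\frac{2\nu h}\kappa+\varepsilon'\Bigl(1+\sum_{l\ge0}e^{-\kappa hl}\Bigr)\le\frac\varepsilon4+\frac{3\varepsilon'}{\kappa h}=\frac{3\varepsilon}8.$$
Thus a fluctuation of $\{x_n\}$ with both endpoints outside the windows gives an $\varepsilon/4$-fluctuation of the curve. There are at most $\Omega'$ of these.

By (3.8), at most $1+\nu\Lambda e^{\nu\Lambda}$ indices satisfy $\tau_n<\Lambda$. This also bounds the number of fluctuations starting at such indices.

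Now let $(n,n+l)$ be a fluctuation with $\tau_n\ge\Lambda$. Choose $m$ with $\Lambda\le\tau_n-\tau_m\le\Lambda+1$. For $d_i=\|x_{i+l}-x_i\|$ and $i\ge m$,
$$d_{i+1}\le(1-\kappa\alpha_i)d_i+\alpha_i-\alpha_{i+l}\le(1-\kappa\alpha_i)d_i+\nu l\alpha_m\alpha_i.$$
Lemma 5 gives $\varepsilon\le\varepsilon/8+\nu l\alpha_m/\kappa$. By (3.8),
$$\nu l\alpha_n\ge\zeta:=\tfrac78\kappa\varepsilon e^{-\nu(\Lambda+1)}.$$
Consequently,
$$\tau_{n+l}-\tau_n\ge l\alpha_{n+l}\ge\frac{l\alpha_n}{1+\nu l\alpha_n}\ge\frac\zeta{2\nu}.$$
A window therefore contains at most $2\nu\Lambda/\zeta$ of these fluctuations, and at most two others have an endpoint in it. The total number is at most
$$\Omega'+1+\nu\Lambda e^{\nu\Lambda}+(1+\Omega')(2+2\nu\Lambda/\zeta).$$
Since $e^{\nu\Lambda}=(8/\varepsilon)^{\nu/\kappa}$, this has the asserted form. □

Uniform smoothness is also necessary. The oscillating scalar function used to show this is in the spirit of the counterexample of Kohlberg and Neyman [21].

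**Theorem 11** *For a real Banach space $E$, the following are equivalent:*

(1) *$E$ is uniformly smooth;*

(2) *for every $\varepsilon>0$, the number of $\varepsilon$-fluctuations of (1.1) is bounded uniformly over all closed convex $K\subset E$ with $\operatorname{diam}K\le1$, all nonexpansive $T:K\to K$ and all $u\in K$;*

(3) *the same holds for (1.2), uniformly also in $x_1\in K$.*

*Proof* Theorems 9 and 10, with $f\equiv u$, show that (1) implies (2) and (3).

Suppose that (1) fails. By scaling, it suffices to give counterexamples on the unit ball. Since $E^*$ is not uniformly convex, there is $\varepsilon_0\in(0,1)$ such that, for every $\delta\in(0,\varepsilon_0)$, there are unit functionals $\phi_1,\phi_2$ with
$$\|\phi_1-\phi_2\|\ge4\varepsilon_0,\qquad\|\phi_1+\phi_2\|>2-\delta.$$
Choose a unit vector $e$ with $\phi_1(e),\phi_2(e)>1-\delta$. Multiply each $\phi_i$ by a number in $[1-\delta,1]$ so that $\phi_i(e)=1-\delta$. Then $\phi=(\phi_1+\phi_2)/2$ and $\psi=(\phi_1-\phi_2)/2$ satisfy
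$$\phi(e)=1-\delta,\qquad\psi(e)=0,\qquad\|\psi\|>\varepsilon_0,\qquad|\phi(x)|+|\psi(x)|\le\|x\|.$$

Take $u$ in the unit ball with $\psi(u)=\varepsilon_0$. The function
$$H(s)=\frac s2\sin\log\frac{\varepsilon_0}{|s|},\qquad H(0)=0,$$
is $1$-Lipschitzian. Hence
$$Tx=\{\phi(x)+H(\psi(x))\}e$$
is a nonexpansive self-mapping of the unit ball.

For (1.1), we have $\psi(z(\alpha))=\alpha\varepsilon_0$. Applying $\phi$ to (1.1), we get
$$\left|\phi(z(\alpha))-\phi(u)-(1-\alpha)\frac{\varepsilon_0}2\sin\log\frac1\alpha\right|\le\frac\delta\alpha.$$
For (1.2) with $x_1=u$, we have $\psi(x_n)=\varepsilon_0/n$, and so
$$\left|(n+1)\phi(x_{n+1})-n\phi(x_n)-\phi(u)-\frac{\varepsilon_0}2\sin\log n\right|\le n\delta.$$
Summation gives
$$\left|\phi(x_n)-\phi(u)-\frac{\varepsilon_0}{2n}\sum_{i<n}\sin\log i\right|\le n\delta.$$
Moreover,
$$\frac1n\sum_{i<n}\sin\log i=\frac12(\sin\log n-\cos\log n)+o(1).$$
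Thus both the curve and the sequence have any prescribed number of $\varepsilon_0/2$-fluctuations when $\delta$ is small enough. Hence (2) and (3) fail. □

We do not know whether exponential growth in $1/\varepsilon$ is necessary in $L^p$ for fixed $\kappa$. Growth exponential in a power of $1/\kappa$ cannot be avoided in Theorem 9. The example below is based on the logarithmic growth of triangular truncation [22].

**Proposition 12** *There is $c>0$ such that, for all sufficiently small $\kappa$, some curve $\{z_\lambda\}$ as in Theorem 9, in a Hilbert space, has at least $\exp(c/\sqrt\kappa)$ fluctuations of size $1/4$.*

*Proof* Let $n$ be large, and put $\Lambda=\log(\pi n^2)$ and $\sigma=1/(5\Lambda)$. Regard the complex space $L^2([n^{-2},\pi],ds/(\Lambda s))$ as a real Hilbert space. Consider its unit vectors $e_j(s)=e^{\mathrm ijns}$, $0\le j\le n$. For $j<j'$ and $l=(j'-j)n$,
$$\langle\mathrm ie_j,e_{j'}\rangle=\frac1\Lambda\int_{l/n^2}^{l\pi}\frac{\sin s}s\,ds\ge\frac1\Lambda\left(\int_0^{2\pi}\frac{\sin s}s\,ds-1\right)\ge2\sigma.$$
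Also,
$$\|e_{j+1}-e_j\|^2=\frac2\Lambda\int_{1/n}^{n\pi}\frac{1-\cos s}s\,ds\to1\qquad(n\to\infty).$$

Put $fx=x-\sigma(\sigma+\mathrm i)x/(1+\sigma^2)$. This mapping preserves the unit ball and has Lipschitz constant $(1+\sigma^2)^{-1/2}$. The first estimate shows that
$$\langle fe_j-e_j,y-e_j\rangle\le0,\qquad y\in C_j:=\operatorname{conv}\{e_j,\dots,e_n\}.$$

Let $P_j$ be the metric projection onto $C_j$, and put $T_j=I-\sum_{l=0}^jc_l(I-P_l)$, where $0<c_l\le2^{-l-1}$. Then $T_j$ is a nonexpansive self-mapping of the unit ball, and $F(T_j)=C_j$. By [5], its curve converges, as $\lambda\to\infty$, to the unique solution of the last variational inequality, namely $e_j$.

For fixed $\lambda$, the point $z_\lambda$ depends continuously on $T$ in the uniform norm. We can therefore choose $c_0,\lambda_0,c_1,\lambda_1,\dots$ successively, with $\lambda_j$ increasing, so that the curve of $T_n$ satisfies $\|z_{\lambda_j}-e_j\|<1/10$ for every $j$. It has $n$ fluctuations of size $1/2$.

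Finally, $(1+\sigma^2)^{-1/2}\le1-\kappa$ whenever $\log n\le2c/\sqrt\kappa$, for a small absolute constant $c$. Scaling by $1/2$ finishes the proof. □

## 4 Applications

We begin with metastability and the spaces $L^p$.

**Theorem 13** *Under the assumptions of Theorem 10, let $N$ be the integer part of the bound given there. Let $\Gamma:\mathbb N\to\mathbb N$, and put $\widetilde\Gamma(n)=n+\Gamma(n)$. Then there is $n\le\widetilde\Gamma^{N}(1)$ such that*
$$\|x_i-x_j\|<\varepsilon,\qquad\forall i,j\in[n,n+\Gamma(n)].$$
*If $E=L^p$, $1<p<\infty$, and $s=\max\{1,1/(p-1)\}$, then*
$$N\le\exp\bigl(C\varepsilon^{-4s}\log^2(2/\varepsilon)\bigr),$$
*where $C$ depends only on $E$, $\kappa$ and $\nu$.*

*Proof* One of the $N+1$ intervals $[\widetilde\Gamma^l(1),\widetilde\Gamma^{l+1}(1)]$, $0\le l\le N$, contains no $\varepsilon$-fluctuation. In $L^p$, the mapping $J$ is Hölder continuous of order $1/s$ on bounded sets [23], so we take $\omega(t)=c_pt^s$. □

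We return to the scheme (1.5). Since $S$ may be discontinuous, the curve (1.1) is not available. We instead apply Lemma 6 to measures carried by the iterates themselves.

Let $C\subset E$ be closed and convex. We assume the following conditions:

(A1) $S:C\to E$ satisfies (1.3), and $A:C\to E$ is such that $I-2\alpha A$ is nonexpansive, where $\alpha>0$;

(A2) $B$ and $W$ are $m$-accretive with domains in $C$;

(A3) $g:E\to E$ is a $k$-contraction, $V:E\to E$, and $\gamma,\rho>0$ are such that $I-\rho V$ is $\ell$-Lipschitzian and $\kappa:=1-\ell-\rho\gamma k>0$;

(A4) the control sequences satisfy (1.4) and $0<\alpha_n\le\rho$.

The hypotheses of Theorem 2 imply these conditions for a sufficiently small $\rho$, after finitely many iterates are discarded.

**Theorem 14** *Let $E$ be uniformly convex and uniformly smooth, and assume (A1)–(A4). Let $y_0\in\Sigma:=F(S)\cap(A+B)^{-1}0\cap W^{-1}0$, let $\{x_n\}$ be given by (1.5), and let $D>0$ satisfy*
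$$D\ge2\max\left\{\|x_1-y_0\|,\ \frac\rho\kappa\|Vy_0-\gamma g(y_0)\|\right\}.$$
*For $0<\varepsilon\le1$, put*
$$t_1=\frac{\kappa\varepsilon^2}{40},\qquad t=\kappa\left(\frac{t_1\omega(t_1)}{12}\right)^2.$$
*Take $\theta,L$ from (3.2), and put $b=2\lceil1/\Delta(\theta t/2)\rceil$ and $N=b^L$.*

*There is a function $\Psi:\mathbb N\to\mathbb N$, depending only on $\varepsilon$, $\omega$, $\Delta$, the numerical constants in (A1)–(A4) and the control sequences, with the following property. Whenever*
$$n_i\le n_i'\quad(0\le i\le N),\qquad n_{i+1}\ge\Psi(n_i')\quad(0\le i<N),$$
*one of the sets $\{x_n:n_i\le n\le n_i'\}$ has diameter at most $\varepsilon D$. Moreover, $\{x_n\}$ converges strongly to a point $z_0\in\Sigma$ satisfying*
$$\langle(V-\gamma g)z_0,J(y-z_0)\rangle\ge0,\qquad\forall y\in\Sigma.$$

*Proof* By scaling, we take $D=1$. Every threshold chosen below depends only on the data listed for $\Psi$. Let $K$ be the closed ball of radius $1/2$ about $y_0$, and put
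$$f=I-\rho(V-\gamma g),\qquad U_n=SR^B_{\lambda_n}(I-\lambda_nA)R^W_{r_n},$$
$$s_n=(1-\beta_n)\alpha_n/\rho,\qquad v_n=\rho\gamma g(x_n)+(I-\rho V)U_nx_n.$$
Then $f$ is a $(1-\kappa)$-Lipschitzian self-mapping of $K$, we have $\|U_nx-y_0\|\le\|x-y_0\|$, and
$$x_{n+1}=\beta_nx_n+(1-\beta_n-s_n)U_nx_n+s_nv_n. \tag{4.1}$$
By induction, $x_n,v_n\in K$. Define
$$G(\eta)=\{y\in K:\|y-U_ly\|\le\eta\text{ for some }l\}.$$

Step 1: We show that, for every $n$ and $\zeta>0$, there is $\eta>0$ such that
$$\|U_nx-y\|\le\|x-y\|+\zeta\qquad(x\in K,\ y\in G(\eta)). \tag{4.2}$$
The argument is that of strongly nonexpansive mappings [24]. Here $o(1)$ denotes a quantity tending to zero with $\eta$, at a rate depending only on $n$ and the data.

Let $y\in K$ and $\|y-U_ly\|\le\eta$. Put $u=R^W_{r_l}y$ and $w=R^B_{\lambda_l}(u-\lambda_lAu)$. The five vectors
$$y-y_0,\quad u-y_0,\quad u-y_0-\lambda_l(Au-Ay_0),\quad w-y_0,\quad Sw-y_0$$
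have nonincreasing norms, and the total decrease is at most $\eta$. By (2.4) and (2.5), the first two vectors differ by $o(1)$, as do the third and fourth. The third is a convex combination of the second and a vector of no larger norm, with both weights at least $a/(2\alpha)$. By (2.4), the second and third also differ by $o(1)$. Thus $u$, $w$ and $Sw$ are all within $o(1)$ of $y$.

For $x\in K$, put $x'=R^W_{r_n}x$ and $x''=R^B_{\lambda_n}(x'-\lambda_nAx')$. The identities
$$u=R^W_{r_n}\Bigl(u+\frac{r_n}{r_l}(y-u)\Bigr),\qquad w=R^B_{\lambda_n}\Bigl(w+\frac{\lambda_n}{\lambda_l}(u-w)-\lambda_nAu\Bigr)$$
give $\|x'-u\|\le\|x-u\|+o(1)$ and $\|x''-w\|\le\|x'-u\|+o(1)$. By (1.3), applied to $(w,x'')$,
$$\|Sx''-w\|^2\le\|x''-w\|^2+2(|a_1|+|a_2|)\|Sw-w\|.$$
These estimates prove (4.2).

Step 2: We establish the replacement property with $\delta=\theta t$. Put $P=(I+U_1)/2$. If $x\in K\setminus G(\eta)$, then (2.4) gives
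$$\|Px-y_0\|\le\|x-y_0\|-\Delta(\eta).$$
Hence the $P$-orbit of any $x\in K$ enters $G(\eta)$ within $1/\Delta(\eta)$ steps. Denote its first point in $G(\eta)$ by $P_\eta x$. By Step 1, there is $\chi(\eta)\in(0,\eta]$ such that
$$\|P_\eta x-y\|\le\|x-y\|+\frac\delta{2b}\qquad(x\in K,\ y\in G(\chi(\eta))).$$

We claim that the sets $F_i=G(\eta_i)$ have the $(b,\delta)$-replacement property whenever $\eta_{i+1}\le\chi(\eta_i)$. Again, we may take $i_j=j$. For $q\in K$, define the increasing closed convex sets
$$D_j=\left\{x\in K:\|x-y\|\le\|q-y\|+\frac{j\delta}{2b}\text{ for all }y\in F_j\right\}.$$
They contain $q$. Let $q_j$ be the point of $D_j$ nearest to $y_0$. For $j\le b-2$, put $p_j=P_{\eta_{j+1}}q_j$. Then $p_j\in F_{j+1}\cap D_{j+2}$ and $\|p_j-y_0\|\le\|q_j-y_0\|$.

If $\|p_j-q_j\|\ge\delta/2$, then (2.4), applied to their midpoint, gives
$$\|q_{j+2}-y_0\|\le\|q_j-y_0\|-\Delta(\delta/2).$$
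By the choice of $b$, this cannot hold for all $j=0,2,\dots,b-2$. So $\|p_j-q_j\|<\delta/2$ for some $j$, and this $p_j$ satisfies (3.1).

Step 3: We derive two estimates for the iterates. By Step 1, there is a positive nonincreasing sequence $\eta(m)\to0$ such that (4.2) holds with $\eta=\eta(m)$ and $\zeta=s_n^2$ for every $n\le m$. For such $n$ and $y\in G(\eta(m))$, (4.1) gives
$$\|x_{n+1}-y-s_n(v_n-y)\|\le(1-s_n)\|x_n-y\|+s_n^2.$$
Pair the vector on the left with $J(x_{n+1}-y)$, and use $2(1-s_n)XY\le X^2+(1-s_n)^2Y^2$. We obtain
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2s_n\langle v_n-x_{n+1},J(x_{n+1}-y)\rangle+3s_n^2.$$
Consequently, for $n\le m$ and $y\in G(\eta(m))$,
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2s_n\{\langle fx_n-x_n,J(x_n-y)\rangle+e_n\}, \tag{4.3}$$
where
$$e_n=\tfrac32s_n+\sup_{y\in K}\bigl|\langle v_n-x_{n+1},J(x_{n+1}-y)\rangle-\langle fx_n-x_n,J(x_n-y)\rangle\bigr|\le4.$$

Put $\sigma=t/60$. We have
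$$\|v_n-fx_n\|\le\|x_n-U_nx_n\|,\qquad\|x_{n+1}-x_n\|\le\|x_n-U_nx_n\|+s_n.$$
By (2.2), there is $\eta_*\in(0,1)$ such that $e_n\le\sigma$ whenever both $s_n$ and $\|x_n-U_nx_n\|$ are at most $\eta_*$. We may assume that $\eta(1)\le\eta_*$.

Call $n$ *$\eta$-good* if $\|x_n-U_nx_n\|\le\eta$, and *$\eta$-bad* otherwise. By (4.1), we always have $\|x_{n+1}-y_0\|\le\|x_n-y_0\|+s_n$. At a bad index, (2.4) improves this bound by $2a\Delta(\eta)$. Write $s(I)=\sum_{n\in I}s_n$. An integer interval $I$ thus contains at most $(1+s(I))/(2a\Delta(\eta))$ bad indices.

For $\eta\le\eta_*$, choose $M(\eta)$ so that $s_n\le\min\{\eta_*,2a\sigma\Delta(\eta)\}$ for $n\ge M(\eta)$. For every interval $I\subset[M(\eta),\infty)$, we then have
$$s(I_{\rm bad})\le\sigma(1+s(I)),\qquad e_n\le\sigma\quad(n\in I_{\rm good}). \tag{4.4}$$

Step 4: We construct the measures and $\Psi$. Given $m$, choose an interval
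$$I=[\max\{m,M(\eta(m))\},m_1]$$
with $s(I)\ge1/\sigma$. Here good means $\eta(m)$-good. Let $\mu_m$ assign weight $s_n/s(I_{\rm good})$ to $x_n$ for each $n\in I_{\rm good}$. This is a measure on $G(\eta(m))$.

By (4.4), $s(I_{\rm bad})\le2\sigma s(I)$ and $s(I_{\rm good})\ge s(I)/2$. Summing (4.3) over $I$, we get, for all $y\in G(\eta(m_1))$,
$$\int\langle fz-z,J(y-z)\rangle\,d\mu_m\le\frac{\frac12+\sigma s(I_{\rm good})+5s(I_{\rm bad})}{s(I_{\rm good})}\le22\sigma\le t. \tag{4.5}$$
Put $m_2=M(\eta(m_1))$. Choose $\Psi(m)>\max\{m_1,m_2\}$ so large that
$$\eta(\Psi(m))\le\chi(\eta(m)),\qquad\exp\bigl(-\kappa s([m_2,\Psi(m)))\bigr)\le t_1. \tag{4.6}$$

Step 5: Let $n_i,n_i'$ be as in the statement. Put $F_i=G(\eta(n_i'))$ and $\mathcal M_i=\{\mu_{n_i'}\}$. By Step 2, (4.5) and (4.6), Lemma 6 applies. It gives $i<N$ and $p\in F_{i+1}$ such that, with $m=n_i'$,
$$\int\|p-z\|\,d\mu_m\le3\sqrt{t/\kappa}=\tfrac14t_1\omega(t_1).$$
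For $y,z\in K$, (2.2) implies
$$\bigl|\langle fz-z,J(y-z)\rangle-\langle fp-p,J(y-p)\rangle\bigr|\le t_1+\frac{4\|z-p\|}{\omega(t_1)}.$$
Let $m_1,m_2$ correspond to this $m$. From (4.5), we deduce
$$\langle fp-p,J(y-p)\rangle\le3t_1\qquad(y\in G(\eta(m_1))). \tag{4.7}$$

From here on, good means $\eta(m_1)$-good. Put $d_n=\|x_n-p\|^2$. Since $p\in G(\eta(n_{i+1}'))$, (2.3), (4.3), (4.4) and (4.7) give
$$d_{n+1}\le(1-\kappa s_n)d_n+8t_1s_n+10s_n\mathbf 1_{\{n\text{ is bad}\}}\qquad(m_2\le n\le n_{i+1}').$$

Fix $n\in[n_{i+1},n_{i+1}']$. Group the indices $l\in[m_2,n)$ according to the integer part of $s((l,n))$. Each group is an interval of total weight at most $2$. By (4.4), its bad indices have weight at most $3\sigma$. Lemma 5 and (4.6) now yield
$$d_n\le t_1+\frac{8t_1}\kappa+30\sigma\sum_{j\ge0}e^{-\kappa j}\le\frac{10t_1}\kappa=\frac{\varepsilon^2}4.$$
Thus the block with index $i+1$ has diameter at most $\varepsilon$.

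Since $\varepsilon$ is arbitrary, $\{x_n\}$ is a Cauchy sequence. Let $z_0$ be its limit. By (4.4), there are infinitely many $\eta$-good indices for every $\eta>0$. Taking $n=1$ and $x=z_0$ in (4.2), we conclude that $U_1z_0=z_0$. The comparison of the five vectors in Step 1, with $\eta=0$, then shows that $z_0\in\Sigma$.

Letting $m\to\infty$ in (4.5), and then $\varepsilon\to0$, gives the variational inequality for $y\in\Sigma\cap K$. As $D$ can be taken arbitrarily large, it holds on all of $\Sigma$. □

Taking $n_0=1$, $n_i'=n_i+\Gamma(n_i)$ and $n_{i+1}=\Psi(n_i')$ in Theorem 14 gives a rate of metastability for (1.5).

**Remark** Suppose that $S$ is nonexpansive and that $\beta_n=\beta$, $\lambda_n$ and $r_n$ are constant, so that $U_n=U$. Then (1.5) is a viscosity iteration on the ball used above. Its steps are $\alpha_n/\rho$, and its nonexpansive mapping and contraction are, respectively,
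$$\beta I+(1-\beta)U\qquad\text{and}\qquad\beta I+(1-\beta)\{\rho\gamma g+(I-\rho V)U\}.$$
If these steps satisfy the conditions of Theorem 10, that theorem bounds all fluctuations, without gaps and without uniform convexity.

## References

1. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
2. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
3. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287-292 (1980)
4. Shioji, N, Takahashi, W: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. **125**, 3641-3645 (1997)
5. Xu, H-K: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
6. Kocourek, P, Takahashi, W, Yao, J-C: Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces. Taiwan. J. Math. **14**, 2497-2511 (2010)
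7. Takahashi, W, Wong, N-C, Yao, J-C: Iterative common solutions for monotone inclusion problems, fixed point problems and equilibrium problems. Fixed Point Theory Appl. **2012**, 181 (2012)
8. Neumann, E: Computational problems in metric fixed point theory and their Weihrauch degrees. Log. Methods Comput. Sci. **11**(4) (2015)
9. Jones, RL, Ostrovskii, IV, Rosenblatt, JM: Square functions in ergodic theory. Ergod. Theory Dyn. Syst. **16**, 267-305 (1996)
10. Avigad, J, Rute, J: Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. Ergod. Theory Dyn. Syst. **35**, 1009-1027 (2015)
11. Kohlenbach, U: On quantitative versions of theorems due to F.E. Browder and R. Wittmann. Adv. Math. **226**, 2764-2795 (2011)
12. Kohlenbach, U, Sipoş, A: The finitary content of sunny nonexpansive retractions. Commun. Contemp. Math. **23**, 1950093 (2021)
13. Kohlenbach, U, Pinto, P: Quantitative translations for viscosity approximation methods in hyperbolic spaces. J. Math. Anal. Appl. **507**, 125823 (2022)
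14. Körnlein, D: Quantitative strong convergence for the hybrid steepest descent method. arXiv:1610.00517 (2016)
15. Dumitru, N, Leuştean, L: Rates of metastability for a generalization of the Halpern iteration. arXiv:2611.27798 (2026)
16. Turett, B: A dual view of a theorem of Baillon. In: Nonlinear Analysis and Applications. Lecture Notes in Pure and Appl. Math., vol. 80,pp. 279-286. Dekker, New York (1982)
17. Lim, T-C: Characterizations of normal structure. Proc. Am. Math. Soc. **43**, 313-319 (1974)
18. Lindenstrauss, J, Tzafriri, L: Classical Banach Spaces II. Springer, Berlin (1979)
19. Dagan, Y, Daskalakis, C, Fishelson, M, Golowich, N: From external to swap regret 2.0: an efficient reduction for large action spaces. In: Proc. 56th ACM Symposium on Theory of Computing (2024)
20. Peng, B, Rubinstein, A: Fast swap regret minimization and applications to approximate correlated equilibria. In: Proc. 56th ACM Symposium on Theory of Computing (2024)
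21. Kohlberg, E, Neyman, A: Asymptotic behavior of nonexpansive mappings in normed linear spaces. Isr. J. Math. **38**, 269-275 (1981)
22. Kwapień, S, Pełczyński, A: The main triangle projection in matrix spaces and its applications. Stud. Math. **34**, 43-68 (1970)
23. Xu, Z-B, Roach, GF: Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. J. Math. Anal. Appl. **157**, 189-210 (1991)
24. Bruck, RE, Reich, S: Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houst. J. Math. **3**, 459-470 (1977)
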